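# Pick-to-Learn Beyond the Worst Example: Tight Generalization Bounds for Trimmed, Median and Arbitrary Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pick-to-Learn meta-algorithm (P2L) trains a black-box learner on a growing list of examples and, after $k$ picks out of $N$, certifies a risk of order $k/N$. This certificate depends on always picking the worst example. We determine what other picks cost. For any selection rule, even one that inspects the whole dataset, picking the $r$-th worst example costs $\ln r$ to leading order, and the constant is optimal. For rules that pick by position, such as the median, the cost saturates: with no training errors the worst-case risk is of order $k\ln k/N$. When training errors remain, the worst-case generalization gap of these rules is of order $\sqrt{k/N}$ for $k\le N^{0.9}$, without the logarithm of general compression bounds. All three rates come with matching lower bounds.

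## 1 Introduction

Sample compression makes it possible to learn and to certify from the same data. If a hypothesis is reconstructed from a list of $k$ out of $N$ examples and fits the others, its risk is $O(k\ln N/N)$ (Littlestone & Warmuth, 1986). If it makes training errors, its generalization gap is $O(\sqrt{k\ln N/N})$. Logarithmic factors are unavoidable in general (Floyd & Warmuth, 1995; Hanneke & Kontorovich, 2019). Under the *preference* property, also called stability, the first rate improves to $k/N$ (Bousquet et al., 2020; Campi & Garatti, 2023), and the best bound of this kind is exactly tight (Paccagnan & Tirlea, 2026).

Paccagnan, Campi & Garatti (2023) designed P2L to give this property to any learning algorithm. At each iteration, P2L adds to the training list the example on which the current hypothesis does worst. Their Proposition A.10 shows that preference leaves no alternative: a preferent rule that selects one example is the maximum of a total order.

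Yet there are reasons to want an alternative. The worst examples are often mislabeled, and the literature on dataset pruning recommends skipping the highest scores (Paul et al., 2021) or selecting near the median (Xia et al., 2023). The authors of P2L themselves suggest importing pruning rules, many of which compute their scores from the entire dataset. To our knowledge, only two certificates are available for such rules. One is the general compression bound. The other, for rules that look only at the $j$ worst examples, counts all of them as picked and gives order $jk/N$. We therefore ask: *what does it cost to pick an example that is not the worst?*

The answer has three parts.

1. If the picks have ranks $r_1,\dots,r_k$, the certificate is governed by $\sum_i\ln r_i$, however the picks were chosen (Theorem 4.2). For ranks at most $j$, the cost of a pick drops from $\min\{j,\ln N\}$, or from $\ln N$ for rules that use the whole dataset, to $\ln j$.
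2. The median may have rank $N/2$, yet with no training errors it costs only order $\ln k$ per pick (Theorem 4.3).
3. When training errors remain, the worst-case gap of the median is of order $\sqrt{k/N}$, unless $k$ is close to $N$ (Theorem 4.4).

Our arguments build on several earlier ideas. Microchoice bounds (Langford & Blum, 2003) charge the logarithm of the number of options, but the options may depend on the sample only through previous choices, whereas the $j$ worst examples depend on all of it. Statistically equivalent blocks (Tukey, 1947; Kemperman, 1956) allow cuts at any rank, but only inside one block left by previous cuts, whereas here skipped examples are ranked again with all the others. We use ghost samples as in algorithmic luckiness (Herbrich & Williamson, 2002) and moments of the risk as in Campi & Garatti (2008). The logarithm removed in part 3 is the one produced by description-length arguments (Dwork et al., 2015). Our lower bounds for the median adapt coin weighing (Erdős & Rényi, 1963) and attacks on reused test sets (Blum & Hardt, 2015; Feldman et al., 2019).

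**Structure of the paper.** Section 2 fixes notation and Section 3 adds a selection rule to P2L. Section 4 states the certificates, and Sections 5 and 6 show that they are tight for specific rules. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2 Mathematical Preliminaries

The dataset $D$ is a multiset of $N\ge3$ i.i.d. examples with unknown distribution $P$ on a set $\mathcal Z$. A learning algorithm $L$ maps lists of examples to hypotheses in an arbitrary space, and $h_0$ is an initial hypothesis.

As in P2L, every hypothesis $h$ comes with a total order $\le_h$ on $\mathcal Z\cup\{\mathtt{Stop}\}$. Larger examples are *worse*, and $z$ is *inappropriate* for $h$ if $\mathtt{Stop}\le_h z$. In classification, for instance, examples can be ordered by loss, with the misclassified ones above $\mathtt{Stop}$.

All maps are assumed measurable. The letters $c,C$, with or without subscripts, denote positive absolute constants.

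## 3 The Meta-Algorithm with a Selection Rule

A *selection rule* maps the current list $T$ and the dataset to an integer $\rho(T,D)\in\{0,1,\dots,N-|T|\}$. A positive value is the rank of the next pick, and zero ends the run. Every way of choosing the next example has this form. Randomized rules are covered by conditioning on their seed.

**Algorithm 1** – P2L with selection rule $\rho$

```
1: T ← empty list,  h ← h0
2: while r := ρ(T, D) is positive do
3:     append to T the r-th worst element of D \ T under ≤_h     ▷ Pick
4:     h ← L(T)                                                  ▷ Learn
5: end while
6: return h, T
```

At any iteration, let $V$ be the multiset of examples in $D\setminus T$ that are inappropriate for the current hypothesis. We call $\rho$ *positional* if it is a function of $T$ and $|V|$ only.

**Example 3.1 (Trimmed and median selection).** For $j\in\{1,2,\dots,\infty\}$, the *$j$-trimmed rule* is $\rho=\min\{j,\lceil |V|/2\rceil\}$. It skips the $j-1$ worst examples, but never goes past the middle of $V$. This rule is positional. It is P2L for $j=1$ and the *median rule* for $j=\infty$.

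**Example 3.2 (Score-based selection).** Among the $j$ worst examples, pick the one with the highest score, where scores may depend on all of $D$. One may use an influence score, or retrain on each candidate and keep the one that leaves the fewest errors. Such rules are generally not positional.

## 4 Statistical Risk and Main Results

**Definition 4.1 (Statistical risk).** The risk of a hypothesis is $R(h)=P\{z:\mathtt{Stop}\le_h z\}$.

The certificates use three quantities observed at termination:
$$k=|T|,\qquad v=|V|,\qquad \Lambda=\sum_{i=1}^k\ln r_i,$$
where $r_i$ is the rank of the $i$-th pick. They hold for all $P$, $L$, $h_0$ and orders, and for all $\delta\in(0,1)$.

**Theorem 4.2 (Arbitrary rules).** *Fix any selection rule and any $\theta\in(0,1)$. With probability at least $1-\delta$,*
$$R(h)\le\frac{(2-\theta)\Lambda+(v+3k+1)\ln\frac1{1-\theta}+3k+\ln\frac{2(v+2)^2}{\delta}}{\theta N}.\tag{1}$$
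*Also, writing $\Gamma=\Lambda+k+\ln\frac{v+2}{\delta}$, with probability at least $1-\delta$,*
$$R(h)\le\frac vN+C\,\frac{\sqrt{v\Gamma}+\Gamma}{N}.\tag{2}$$

**Theorem 4.3 (Positional rules without residual errors).** *Fix a positional rule. With probability at least $1-\delta$, either $v>0$ or*
$$R(h)\le\frac{(4k+2)\ln(4k+2)+2\ln(2/\delta)+1}{N}.$$

For the last result, define
$$\kappa(k,N)=\frac{(k+1)\ln N}{\ln\!\left(2+\frac{N}{(k+1)\ln N}\right)}.$$
We always have $\kappa\ge(k+1)/2$, and $\kappa=O(k+1)$ when $k\le N^{0.9}$.

**Theorem 4.4 (Positional rules with residual errors).** *Fix a positional rule. With probability at least $1-\delta$,*
$$\Big|R(h)-\frac vN\Big|\le C\sqrt{\frac{\kappa(k,N)+\ln(1/\delta)}{N}}.$$

The proofs are in Appendix A. We add three comments. First, the ranks in Theorem 4.2 need not be bounded in advance. A run that mostly picks the worst example, with $O(k/\ln N)$ unrestricted picks, keeps the P2L rate. Second, Theorem 4.2 does not follow by applying the preferent bound to each sequence of ranks. Even a prescribed rank reveals information about the skipped examples, and Theorem 6.1 exploits this. Third, Theorems 4.3 and 4.4 do not depend on how large the ranks are.

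## 5 Application to Score-Based Selection

For the rules of Example 3.2 we have $\Lambda\le k\ln j$. The resulting certificate is optimal to leading order. Here and in the next section, an *instance* consists of a binary classification problem together with $h_0$, $L$ and the orders, and $k_0$ is a large absolute constant.

**Theorem 5.1.** *Let $k_0\le k\le cN/\ln N$ and $2\le j\le N/2$. For each of the following statements, there are an instance and a rule making $k$ picks of rank at most $j$ for which the statement holds with probability at least $3/4$:*

*(i) $v=0$ and $N\ln\frac1{1-R(h)}\ge k\ln j-\ln3$;*

*(ii) $R(h)-v/N\ge c\sqrt{k\ln j/N}$.*

**Conclusions.** Fix $\delta<3/4$ and let $j\to\infty$ with $k\ln j=o(N)$. Letting $\theta\to1$ slowly in (1) and comparing with (i), the optimal certificate for $v=0$ is
$$(1+o(1))\,\frac{k\ln j}{N}.$$
Thus any pruning score can be used inside P2L. Applying it to a shortlist of the $j$ worst examples reduces the cost of a pick from $\ln N$ to $\ln j$.

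## 6 Application to Trimmed and Median Selection

The rules of Example 3.1 involve no search, so one might hope that they keep the rate $k/N$. They do not.

**Theorem 6.1.** *Let $k_0\le k\le cN/\ln N$.*

*(i) For every $j\in\{1,2,\dots,\infty\}$ there is an instance on which, with probability at least $3/4$, the $j$-trimmed rule terminates within $k$ picks, with $v=0$ and*
$$R(h)\ge c\,\frac{k\ln(1+\min\{j,k\})}{N}.$$

*(ii) There is an instance on which, with probability at least $3/4$, the median rule stopped after $k$ picks has*
$$R(h)-\frac vN\ge c\sqrt{\frac{\kappa(k,N)}{N}}.$$

Part (i) matches the smaller of the bounds in Theorems 4.2 and 4.3 for every $j$. Part (ii) matches Theorem 4.4 over the whole stated range of $k$.

**Table 1:** Worst-case orders at fixed confidence, for $\ln N\le k\le N^{0.9}$ and $2\le j\le N/2$. The last column allows early stopping.

| Selection | Risk when $v=0$ | Gap $R(h)-v/N$ |
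|---|---|---|
| Worst example (known) | $k/N$ | |
| $j$-trimmed | $k\ln\min\{j,k\}/N$ | |
| Median, and all positional rules | $k\ln k/N$ | $\sqrt{k/N}$ |
| Arbitrary, ranks at most $j$ | $k\ln j/N$ | $\sqrt{k\ln j/N}$ |
| Arbitrary (known) | $k\ln N/N$ | $\sqrt{k\ln N/N}$ |

**Conclusions.** The P2L certificate is invalid for the median rule, by an unbounded factor. The general compression bound is also of the wrong order: it is too large in the first column when $k=N^{o(1)}$, and in the second column throughout the range of the table.

## 7 Conclusions, Limitations and Future Research

Preference is lost as soon as P2L departs from the worst example, but its statistical benefit fades only logarithmically in the rank. For positional rules, part of that benefit survives at any rank.

**Constants.** We have not optimized the constants, apart from the leading one in Theorem 4.2. The constant in Theorem 4.4 is large, so that theorem identifies a rate and is not a competitive numerical certificate. We report no experiments.

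**Scope of tightness.** The lower bounds use learners built to overfit. They limit what can be certified for a black box, and a particular learner may do better. The leading constant of the rate $k\ln k/N$ remains open, as does the exact dependence on $v$ for positional rules when $0<v\ll N$.

# Appendix

## A Proofs of the Upper Bounds

We may assume that $P$ gives zero mass to every point. Following Paccagnan et al. (2023), attach an independent uniform mark to each example, use the marks only to order equal examples, and let $L$ and $\rho$ ignore them. This changes none of $h$, $k$, $v$ and the ranks.

Sections A.1–A.3 use a counting argument. Sections A.4 and A.5 use a change of measure and can be read separately.

### A.1 Ghost examples

Let $S$ consist of $N+m$ i.i.d. examples. Given $G\subseteq S$ with $|G|=m$, we run Algorithm 1 on $S\setminus G$ and call the elements of $G$ *ghosts*. We say that $G$ is *hidden* if every ghost is inappropriate for the returned hypothesis.

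**Lemma A.1.** *For every nonnegative function $W$ of the dataset,*
$$\binom{N+m}{m}\,\mathbb E\big[W(D)R(h)^m\big]=\mathbb E\sum_{G\text{ hidden}}W(S\setminus G).$$

*Proof.* Fix the positions of $G$. Conditionally on the other $N$ examples, $G$ is hidden with probability $R(h)^m$. Now sum over the choices of positions. ∎

### A.2 Proof of Theorem 4.2

Put $\eta=1-\theta$, $s=1+\eta=2-\theta$ and $\gamma=\eta^2/3$. Fix integers $k,v\ge0$ and let
$$W=\mathbf 1\{|T|=k,\ |V|=v\}\,e^{-s\Lambda}.$$

Fix $S$. We describe each hidden $G$ with $W(S\setminus G)>0$ by a word whose symbols have a *weight* and a *size*. The idea is to identify the ghosts above a pick only when they greatly outnumber the real examples there.

Maintain a set $G_0\subseteq G$ of exposed ghosts, initially empty. At iteration $i$, remove from $S$ the previous picks and $G_0$, and sort the rest from worst to best under the current hypothesis. Let $p$ be the position of the $i$-th pick. Above it there are $r_i-1$ real examples and $p-r_i$ ghosts.

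- If $r_i>\gamma p$, write the symbol $p$. It has weight $\min\{1,(\gamma p)^{-s}\}$ and size $0$.
- If $r_i\le\gamma p$, write $p$ together with the positions of those ghosts, and add them to $G_0$. This symbol has weight $1$ and size $p-r_i$.

In both cases the weight is at least $r_i^{-s}$.

After the last pick, the inappropriate elements of $S\setminus(T\cup G_0)$ are $v$ real examples and all $g=m-|G_0|$ unexposed ghosts, because $G$ is hidden. Write a closing symbol that records $g$ and which $g$ of these $v+g$ sorted elements are ghosts. It has weight $1$ and size $g$.

Given $S$, the word determines in turn each pick, each hypothesis and each update of $G_0$. Hence it determines $G$. Its sizes add up to $m$. Therefore $\sum_{G\text{ hidden}}W(S\setminus G)\le c_m$, where $c_m$ is the sum, over all words of this form with total size $m$, of the product of their weights. The available symbols depend on neither $S$ nor $m$, so
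$$\sum_{m\ge0}c_m\theta^m=F^k\sum_{g\ge0}\binom{v+g}{g}\theta^g=F^k\eta^{-v-1},$$
where
$$F=\sum_{p\ge1}\min\{1,(\gamma p)^{-s}\}+\sum_{p\ge1}\ \sum_{1\le r\le\gamma p}\binom{p-1}{r-1}\theta^{p-r}.$$

Comparison with an integral bounds the first sum by $s/(\gamma(s-1))\le6/\eta^3$. For the second, put $u=\eta/2$. Since $r\le\gamma p$ implies $r-1\le\gamma(p-1)$, the inner sum is at most $[u^{-\gamma}(\theta+u)]^{p-1}$. Now $\ln(2/\eta)\le2/(e\eta)$ gives $u^{-\gamma}\le e^{\eta/4}$, and $\theta+u\le e^{-\eta/2}$. The second sum is thus at most $(1-e^{-\eta/4})^{-1}\le1+4/\eta$. In total, $F\le11/\eta^3$.

Multiply the identity of Lemma A.1 by $\theta^m$ and sum over $m$. Since
$$\sum_{m\ge0}\binom{N+m}{m}(\theta R)^m=(1-\theta R)^{-N-1}\ge e^{\theta NR},$$
we obtain
$$\mathbb E\Big[\mathbf 1\{|T|=k,|V|=v\}\,e^{\theta NR(h)-s\Lambda}\Big]\le11^k\eta^{-3k-v-1}.$$
By Markov's inequality, the probability that $|T|=k$, $|V|=v$ and (1) fails is at most $(11/e^3)^k\,\delta/(2(v+2)^2)$. The sum over $k,v\ge0$ is less than $\delta$, which proves (1).

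For (2), apply (1) simultaneously for $\theta=\frac12,\frac14,\dots$, with $\delta\theta$ in place of $\delta$. For these values $\ln\frac1{1-\theta}\le\theta+\theta^2$, so
$$NR(h)\le v+\theta v+C_1\frac{\Gamma+\ln(1/\theta)}{\theta}.$$
Take $\theta$ within a factor two of $\min\{1/2,\sqrt{\Gamma/v}\}$. Then $\ln(1/\theta)=O(\Gamma)$, and (2) follows. ∎

### A.3 Proof of Theorem 4.3

Fix $k$ and let $W=\mathbf 1\{|T|=k,|V|=0\}$. A hidden $G$ with $W(S\setminus G)=1$ is exactly the set of inappropriate elements of $S\setminus T$, so it is determined by $T$.

We count the possible lists. Given the previous picks, $|V|$ equals the number of inappropriate unpicked elements of $S$, minus an integer in $\{0,\dots,m\}$. Because the rule is positional, $|V|$ determines the rank $r$. The position of the pick among the unpicked elements of $S$ then lies in $\{r,\dots,r+m\}$. Hence there are at most $(m+1)^{2k}$ lists.

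Put $\mu=m+1$ and $a=2k+1$. Lemma A.1, Markov's inequality and $m!\le\mu^\mu e^{-m}$ give
$$\mathbb P\{W=1,\ R(h)\ge\mu/N\}\le\mu^{2k}\,\frac{m!}{\mu^m}\le\mu^ae^{1-\mu}\le(2a)^ae^{1-a-\mu/2}.$$
The last step uses $a\ln\mu\le\mu/2+a\ln(2a)-a$. For $\mu=\lceil2a\ln(2a)+2\ln(2/\delta)\rceil$, the right side is at most $e^{-2k}\delta/2$. Summing over $k$ completes the proof. ∎

### A.4 Clustered samples favor biased counts

The run of a positional rule is determined by its picks and by the numbers of examples in certain sets. We construct a single alternative law for the sample under which every biased, not too improbable, vector of counts becomes exponentially more likely.

**Lemma A.2.** *Let $0<\varepsilon\le1/3$, $m\varepsilon^2\ge12$ and $\ell=\lfloor\log_4(3/\varepsilon)\rfloor$. There is a law $P'$ on $\mathcal Z^m$, depending only on $P,m,\varepsilon$, with the following properties.*

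*(a) A fixed set of at least $m/2$ coordinates is i.i.d. with law $P$ and independent of the others.*

*(b) For any $d$, any $a:\mathcal Z\to\{0,1\}^d$ and any $y\in\mathbb Z^d$, let $p$ and $p'$ be the probabilities of $\{\sum_{l\le m}a(z_l)=y\}$ under $P^m$ and $P'$. Then*
$$\Big|\frac{y_1}{m}-\int a_1\,dP\Big|\ge\varepsilon\quad\text{and}\quad p\ge e^{-\ell m\varepsilon^2/1536}\qquad\Longrightarrow\qquad p'\ge e^{m\varepsilon^2/96}\,p.$$

*Proof.* All integrals below are with respect to $P$.

**Construction.** Let $B$ take the $\ell$ values $2^{\ell+1},2^{\ell+2},\dots,2^{2\ell}$, with probabilities $\sigma B^{-2}$. The normalizing constant satisfies $3\cdot4^\ell\le\sigma\le4^{\ell+1}$, and $\mathbb EB^2=\sigma\ell$.

To generate a *cluster*, draw $B$ and an independent center $\zeta\sim P$. Then draw $B$ points, each independently equal to $\zeta$ with probability $1/2$ and a fresh draw from $P$ otherwise.

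Let $s=\lfloor m/(\sigma\ell)\rfloor$. Since $\sigma\ell\le12/\varepsilon^2\le m$, we have $s\ge m/(2\sigma\ell)$. Under $P'$, the sample consists of $s$ independent clusters, each padded to length $4^\ell$ with fresh draws, followed by fresh draws. As $s4^\ell\le m/3$, property (a) holds.

Now fix $a$. Let $p_n(y)$ be the probability that the sum of $a$ over $n$ i.i.d. points is $y$. Put
$$X=\pm\Big(a_1-\int a_1\Big),\qquad X_n(y)=\pm\Big(y_1-n\int a_1\Big),$$
with the sign for which the vector in (b) satisfies $X_m(y)\ge\varepsilon m$. Finally, set
$$\eta=\frac\varepsilon6,\qquad\omega=\frac{32\sigma}{m},\qquad\Phi_n(y)=\frac{\eta\ell}{64}\big(X_n(y)-3\eta m\big).$$

Let $\Sigma$ be the sum of $a$ over one cluster. We claim that, for $m/2\le n\le m$, $0\le\tau\le\eta$ and *every* $y$ with $p_n(y)>0$,
$$\ln\mathbb E\Big[\frac{p_{n-B}(y-\Sigma)}{p_n(y)}\,e^{-\tau X_B(\Sigma)}\Big]\ge\omega\big(\Phi_n(y)+\ln p_n(y)\big).\tag{3}$$
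Steps 1–3 prove (3), and Step 4 iterates it.

**Step 1: information is shared among scales.** Let $\nu$ be the law of $n$ i.i.d. points conditioned on $\sum_la(z_l)=y$, and let $Y_u=\sum_{l\le u}a(z_l)$. Given $Y_u=w$, each of the first $u$ points has $P$-density
$$M_{u,w}(z)=\frac{p_{u-1}(w-a(z))}{p_u(w)}.$$
Define
$$\iota_u=\mathbb E_\nu\int M_{u,Y_u}\ln M_{u,Y_u}=\mathbb E_\nu\ln\frac{p_{u-1}(Y_{u-1})}{p_u(Y_u)}.$$
These numbers are nonnegative, and their sum over $u\le n$ telescopes to $-\ln p_n(y)$. They are nonincreasing by convexity, since $M_{u+1,Y_{u+1}}=\mathbb E_\nu[M_{u,Y_u}\mid Y_{u+1}]$. (This is a conditional form of the monotonicity of entropy increments in Kaimanovich & Vershik, 1983.) Hence
$$\sum_{u\le n,\ u\text{ a power of }2}u\,\iota_u\le-2\ln p_n(y).\tag{4}$$

**Step 2: factorization over blocks.** Let $n_0$ be the power of two in $(m/4,m/2]$. Condition on $B$. Since $B\le3/\varepsilon\le m/4$, we can split the first $n_0$ positions into $B$ blocks of length $u=n_0/B$. Let $M^b=M_{u,w}$, where $w$ is the sum of $a$ over block $b$.

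Under $\nu$, the blocks are independent given their sums. Computing in two ways the joint density of the first points of the blocks gives
$$\frac{p_{n-B}\big(y-\sum_ba(x_b)\big)}{p_n(y)}=\mathbb E_\nu\prod_{b=1}^BM^b(x_b).$$
Both sides depend only on the values $a(x_b)$. The identity therefore holds whenever each of these values has positive probability, and in particular almost surely for the points of a cluster.

Put $Z_b=\int M^be^{-\tau X}$ and $\tilde M^b=M^be^{-\tau X}/Z_b$. Given $B$, the expectation in (3) equals
$$A_B=\mathbb E_\nu\int\prod_{b=1}^BZ_b\,\frac{1+\tilde M^b(\zeta)}{2}\,dP(\zeta).$$

**Step 3: tilting the center.** Let $t=\eta Bn/m+2\tau$. Since $B\ge4$, we have $t<2\eta B\le1$. Thus $q=1+tX$ is a density with $0<q\le2$, and $\int q\ln q\le\int(q-1)^2\le t^2/4$. Jensen's inequality gives
$$\ln A_B\ge\sum_b\mathbb E_\nu\Big[\ln Z_b+\int q\ln\frac{1+\tilde M^b}{2}\Big]-\frac{t^2}{4}.\tag{5}$$

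Fix a block and drop its index. Write $\xi=\int MX$ and $I=\int M\ln M$. By exchangeability, $\mathbb E_\nu\xi=X_n(y)/n$ and $\mathbb E_\nu I=\iota_u$.

The values of $X$ lie in an interval of length one, so the second derivative of $\ln Z$ in $\tau$ lies in $[0,1/4]$. Consequently,
$$0\le\ln Z+\tau\xi\le\frac{\tau^2}{8},\qquad\int\tilde MX\ge\xi-\frac\tau4.$$
The quantity $\ln Z+\tau\xi$ is the relative entropy of $M$ with respect to $\tilde M$. Relative entropy dominates $\int(\sqrt f-\sqrt g)^2$, so the triangle inequality gives
$$\int\big(\sqrt{\tilde M}-1\big)^2\le2I+\frac{\tau^2}{4}.$$

For $w\ge0$ we have
$$\ln\frac{1+w}{2}\ge\frac{w-1}{2}-(\sqrt w-1)^2.$$
Indeed, with $x=\sqrt w-1$ this reads $\ln(1+x+x^2/2)\ge x-x^2/2$. It follows from $\ln(1+x)\ge x-x^2/2$ when $x\ge0$, and from $1+x+x^2/2\ge e^x$ when $x\le0$. Therefore
$$\int q\ln\frac{1+\tilde M}{2}\ge\frac t2\Big(\xi-\frac\tau4\Big)-4I-\frac{\tau^2}{2}.$$
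Substituting into (5),
$$\begin{aligned}\ln A_B&\ge B\Big(\frac t2-\tau\Big)\frac{X_n(y)}{n}-4B\iota_u-\frac{Bt\tau}{8}-\frac{B\tau^2}{2}-\frac{t^2}{4}\\&\ge\frac{\eta B^2}{2m}\big(X_n(y)-3\eta m\big)-4B\iota_{n_0/B}.\end{aligned}$$

Now average over $B$. By (4),
$$\mathbb E[B\iota_{n_0/B}]=\frac{\sigma}{n_0}\sum_B\frac{n_0}{B}\,\iota_{n_0/B}\le-\frac{8\sigma}{m}\ln p_n(y).$$
Together with $\mathbb EB^2=\sigma\ell$ and $\ln\mathbb EA_B\ge\mathbb E\ln A_B$, this proves (3). The logarithm is saved at this point: the gain accrues at each of the $\ell$ scales, while $-\ln p_n(y)$ is paid only once.

**Step 4: iteration.** Let $p_n^{(i)}(y)$ be the probability of the sum $y$ when the $n$ points consist of $i$ independent clusters and fresh draws. Then $p_n^{(i+1)}(y)=\mathbb E\,p^{(i)}_{n-B}(y-\Sigma)$. With $\beta_i=(1+\omega)^i$, we prove by induction on $i\le s$ that
$$p_n^{(i)}(y)\ge p_n(y)^{\beta_i}e^{(\beta_i-1)\Phi_n(y)}\qquad\text{for all }y\text{ and }\ m/2+i4^\ell\le n\le m.\tag{6}$$

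This is trivial if $i=0$ or $p_n(y)=0$. For the inductive step, put $\tau=(1-1/\beta_i)\eta\ell/64$. We have $\tau\le\eta$, because $1-1/\beta_i\le s\omega\le32/\ell$. The induction hypothesis gives
$$p_n^{(i+1)}(y)\ge p_n(y)^{\beta_i}e^{(\beta_i-1)\Phi_n(y)}\ \mathbb E\Big[\Big(\frac{p_{n-B}(y-\Sigma)}{p_n(y)}e^{-\tau X_B(\Sigma)}\Big)^{\beta_i}\Big].$$
By Jensen's inequality and (3), the last expectation is at least $\exp\{\beta_i\omega(\Phi_n(y)+\ln p_n(y))\}$. This yields (6) for $i+1$.

Finally, take $i=s$, $n=m$ and the vector $y$ of (b). Then $\Phi_m(y)\ge\ell m\varepsilon^2/768$ and $\beta_s-1\ge s\omega\ge16/\ell$, so
$$\ln\frac{p'}{p}\ge(\beta_s-1)\big(\Phi_m(y)+\ln p\big)\ge\frac{m\varepsilon^2}{96}.\qquad∎$$

### A.5 Proof of Theorem 4.4

Fix $k$. Put $m=N-k$ and $\varepsilon=C_1\sqrt{(\kappa+\ln(1/\delta))/N}$, with $C_1$ large. We show that, if $\varepsilon\le1/3$,
$$\mathbb P\{|T|=k,\ |R(h)-v/N|\ge2\varepsilon\}\le2^{-k-1}\delta.\tag{7}$$
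The theorem then follows with $C=3C_1$, since its bound exceeds one when $\varepsilon>1/3$.

From $\kappa\ge(k+1)/2$ we get $k/N\le\varepsilon$, $m\ge N/2$ and $m\varepsilon^2\ge12$. On the event in (7), we therefore have $|R(h)-v/m|\ge\varepsilon$.

**Runs are described by counts.** The *record* $\pi$ of a run consists of the list $T=(\bar z_1,\dots,\bar z_k)$ and the successive values $v_0,\dots,v_k$ of $|V|$. We consider only records with distinct picks for which the rule stops after exactly $k$ picks. The list determines the hypotheses $h_0,\dots,h_k$, and the record determines the ranks.

Let $E_i$ be the set of examples inappropriate for $h_i$. Let $U_i$ be the set of examples strictly worse than $\bar z_i$ under $h_{i-1}$. Consider a dataset made of $T$ and of points $z_1,\dots,z_m$ that differ from the picks but may repeat among themselves. By induction over the iterations, its record is $\pi$ if and only if
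$$\#\{l:z_l\in E_i\}=v_i-\#\{i'>i:\bar z_{i'}\in E_i\}\qquad(0\le i\le k),$$
$$\#\{l:z_l\in U_i\}=r_i-1-\#\{i'>i:\bar z_{i'}\in U_i\}\qquad(1\le i\le k).$$
These conditions have the form $\sum_la(z_l)=y$, where we take $a_1=\mathbf 1_{E_k}$ and $y_1=v_k$. Let $p(\pi)$ and $p'(\pi)$ be their probabilities under $P^m$ and under the law $P'$ of Lemma A.2.

**Comparison of the two laws.** Write $d\pi$ for $P^k$ times counting measure on $\{0,\dots,N\}^{k+1}$, and $(N)_k=N!/(N-k)!$. Summing over the positions of the picks, a set $\mathcal B$ of records has probability $(N)_k\int_{\mathcal B}p\,d\pi$.

Next, run the algorithm on a sample from $P^k\otimes P'$. By Lemma A.2(a), there are $N'\ge k+m/2$ positions that are i.i.d. and independent of the rest. The picks occupy any given ordered $k$-tuple of these positions with probability $\int p'\,d\pi$, and these events are almost surely disjoint. Hence
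$$(N)_k\int p'\,d\pi\le\frac{(N)_k}{(N')_k}\le2^k.$$

Split the records with $|R(h_k)-v_k/m|\ge\varepsilon$ according to whether $p(\pi)\ge e^{-\ell m\varepsilon^2/1536}$. Applying Lemma A.2(b) to those that satisfy this inequality, we bound the probability in (7) by
$$2^ke^{-m\varepsilon^2/96}+(N+1)^{2k+1}e^{-\ell m\varepsilon^2/1536}.\tag{8}$$

**Choice of constant.** Put $Y=N/((k+1)\ln N)$ and $\varepsilon_0=\sqrt{\kappa/N}=(Y\ln(2+Y))^{-1/2}$. Since $\varepsilon_0\le1/3$, we have $Y\ge2$, and so $\ln(1/\varepsilon_0)\ge\frac14\ln(2+Y)$. The function $x\ln(1/x)$ increases on $(0,1/3]$, and $\ell\ge\frac13\ln(1/\varepsilon)$. Thus
$$\ell N\varepsilon^2\ge\frac{C_1}{3}N\varepsilon_0^2\ln\frac1{\varepsilon_0}\ge\frac{C_1}{12}(k+1)\ln N.$$
We also have $\ell\ge1$ and $N\varepsilon^2\ge C_1^2\big(\frac{k+1}{2}+\ln\frac1\delta\big)$. For large $C_1$, each term of (8) is therefore at most $2^{-k-2}\delta$. This proves (7). ∎

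## B Proofs of the Lower Bounds

In all instances the true label is $0$, and we identify an example with its input. A hypothesis stores the list $T$ and predicts $1$ on a set $E$. The inappropriate examples are those in $E$, so the risk is $P(E)$.

### B.1 Proof of Theorem 5.1

Let $P$ be uniform on $\{1,\dots,M\}$. For lists shorter than $k$, let $E$ be the whole space with its natural order. To each list $T$ of length $k$, assign an independent random set $E_T$ that contains each point independently with probability $\varepsilon$.

As $M\to\infty$, with probability tending to one, the $N$ examples are distinct and all $M^k$ sets have mass $\varepsilon+o(1)$. The latter follows from Hoeffding's inequality and a union bound.

Given distinct examples, the $j^k$ sequences of ranks in $\{1,\dots,j\}$ produce distinct lists. Their residual error counts are therefore independent $\mathrm{Bin}(N-k,\varepsilon)$ variables. The rule follows a sequence with the smallest count and then stops.

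For (i), define $\varepsilon$ by $j^k(1-\varepsilon)^N=2$. Some count is zero with probability at least $1-e^{-2}$. For large $M$, the risk then satisfies $(1-R(h))^N\le3j^{-k}$.

For (ii), take $\varepsilon=1/2$ and $n=N-k\ge N/2$. We use the standard estimate
$$\mathbb P\{\mathrm{Bin}(n,1/2)\le n/2-t\sqrt n\}\ge c_0e^{-C_0t^2},\qquad0\le t\le\sqrt n/8.$$
For $t^2=k\ln j/(2C_0)$ and $k\ge k_0$, the right side is at least $2j^{-k}$. So some count is at most $n/2-t\sqrt n$ with probability at least $1-e^{-2}$.

Since $1-e^{-2}>3/4$, averaging gives a deterministic choice of the sets $E_T$ in both cases. ∎

### B.2 Counting with trimmed picks

Let $P$ be uniform on $[0,1]$ and put $f(n)=\min\{j,\lceil n/2\rceil\}$. Write $\#A$ for the number of unpicked examples in $A$.

For disjoint sets, the *query* $\langle A_1,\dots,A_n\rangle$ is the hypothesis with $E=\bigcup_iA_i$, ordered from worst to best as listed and from left to right within each set. If $\#E\ge1$, the $j$-trimmed rule returns the example in position $f(\#E)$. Any strategy that chooses each query from the previous picks defines a learner.

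**Intervals with known contents.** Fix $d\in\{1,2\}$ with $d\le j$, and query all of $[0,1]$. The pick $x$ splits the interval into $U=[0,x)$ and $I=(x,1]$, with known counts $\#U=f(N)-1$ and $\#I=N-f(N)$. Track the quantity
$$\Delta=f(\#U+\#I)-\#U,$$
which is initially $0$ or $1$. Repeat the following two moves.

1. While $\Delta<d$, query $\langle U\rangle$. Each such query raises $\Delta$ by $0$ or $1$, and two consecutive ones raise it by at least $1$. The set $U$ contains an unpicked example, since otherwise $\Delta=f(\#I)\ge d$ as long as $\#I\ge3$.
2. When $\Delta=d$, query $\langle U,I\rangle$. The pick $x'$ is the $d$-th leftmost example of $I$, so $I\cap[0,x')$ contains exactly $d-1$ examples. Set this interval aside and replace $I$ by $(x',1]$. This lowers $\Delta$ by $0$ or $1$.

In this way, $n\le N/20$ intervals are set aside using at most $3n+3$ picks. For $d=2$ we call them *ticks*. The ticks and the picks made so far lie among the leftmost $\lceil N/2\rceil+N/10$ examples. With probability tending to one as $N\to\infty$, they all lie in $[0,3/4)$, and we work on this event whenever ticks are used.

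**Measuring a set.** Let $2\le J\le j$ and $A\subseteq[3/4,1]$. Query $A$ followed by $J$ ticks whose examples are still unpicked. If $\#A\ge J$, the pick lies in $A$. Otherwise it lies in tick number $\lceil(J-\#A)/2\rceil$.

Repeat the query with $J-1$ such ticks. If both picks lie in ticks, their two numbers add up to $J-\#A$, and $A$ is untouched. Otherwise we learn that $A$ initially held at least $J-1$ examples. Including the production of $2q+J$ ticks, $q$ measurements cost at most $8q+3J+3$ picks.

**Measuring many cells at once.** The next lemma follows the argument of Erdős & Rényi (1963).

**Lemma B.1.** *For integer $g\ge2$ and real $b\ge1$, there are at most $C_2\,g\ln(2b)/\ln g$ subsets of $\{1,\dots,g\}$ such that every vector of $g$ nonnegative integers with total at most $2gb$ is determined by its sums over these subsets.*

*Proof.* The difference of two such vectors has $\ell_1$-norm at most $4gb$. There are at most $(28b)^g$ such differences, and at most $(9g^2b)^{\sqrt g}$ of them have no more than $\sqrt g$ nonzero entries.

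If a vector has $w\ge1$ nonzero entries, its sum over a uniformly random subset vanishes with probability at most $\binom{w}{\lfloor w/2\rfloor}2^{-w}\le\min\{1/2,w^{-1/2}\}$ (Erdős, 1945). Hence $q$ independent random subsets fail with probability at most
$$(9g^2b)^{\sqrt g}\,2^{-q}+(28b)^g\,g^{-q/4}.$$
This is less than one for $q=\lfloor C_2\,g\ln(2b)/\ln g\rfloor$ with $C_2$ large. ∎

Now take $n$ disjoint cells of length $b/N$ in $[3/4,1]$, arranged in groups of $g$, and suppose that $J=\lfloor2gb\rfloor+2\le j$. Measure the total of each group and discard the group if the total exceeds $2gb$. By the Chernoff bound, a given group is discarded with probability at most $e^{-g/3}$. In each retained group, Lemma B.1 recovers the count of every cell. The total number of picks is at most
$$C_3\,\frac{n\ln(2b)}{\ln g}+3J+3.\tag{9}$$
Below, this number is at most $k\le N/20$, so the required ticks can be produced.

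### B.3 Proof of Theorem 6.1

Since $N\ge k\ge k_0$, both $k$ and $N$ may be assumed large.

**Part (i).** Let $j_0$ be a large absolute constant. If $j\le j_0$, use the construction with $d=1$ to set aside $n=\lfloor k/4\rfloor$ empty intervals, and let $E$ be their union. The run terminates with $v=0$. The intervals are $n$ consecutive spacings starting at a fixed order statistic, so $P(E)$ has law $\mathrm{Beta}(n,N+1-n)$. By Chebyshev's inequality, it is at least $k/(10N)$ with probability at least $3/4$, which suffices for these $j$.

If $j>j_0$, take $b=1$ and $g=\lfloor\min\{j,\sqrt k\}/3\rfloor$. Let $n$ be the largest multiple of $g$ not exceeding $k\ln g/(2C_3)$. Then $J\le j$, the cells fit in $[3/4,1]$, and (9) is at most $k$.

Let $E$ be the union of the empty cells in retained groups, so that the run terminates with $v=0$. Each cell is empty with probability at least $1/3$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $n/4$ cells are empty with probability at least $1-36/n$. By Markov's inequality, at most $n/8$ cells are discarded with probability at least $1-8e^{-g/3}$. Hence, for large $j_0$ and $k_0$, with probability at least $3/4$,
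$$R(h)\ge\frac{n}{8N}\ge c\,\frac{k\ln(1+\min\{j,k\})}{N}.$$

**Part (ii).** Divide $[3/4,1]$ into $K$ pairs of cells of length $b/N$, where $b=N/(8K)\ge1$. Suppose for now that, within $k$ picks, the learner identifies in each pair a cell with the smaller initial count. It spends any remaining picks on querying $[0,1]$, and takes the union of the identified cells as its final $E$.

Let $n_i,n_i'$ be the initial counts in pair $i$. Then
$$NR(h)-v\ge Q:=\sum_{i=1}^K\big(b-\min\{n_i,n_i'\}\big).$$
The difference $n_i-n_i'$ has second moment $2b$ and fourth moment at most $14b^2$. Hölder's inequality gives $\mathbb E|n_i-n_i'|\ge\frac34\sqrt b$, and so
$$\mathbb EQ=\frac12\sum_i\mathbb E|n_i-n_i'|\ge\frac{\sqrt{KN}}{8}.$$
Changing one example changes $Q$ by at most one, so $\operatorname{Var}Q\le N/4$. Thus $Q\ge\sqrt{KN}/16$ with probability at least $1-64/K$. It remains to identify the cells, with probability tending to one, for some $K\ge c_1\kappa$.

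Suppose first that $k\le N^{0.9}$. Then $\kappa\le20k$, and we take $K=k$. All pairs are nonempty with probability at least $1-ke^{-2b}$, which tends to one. The query $\langle A,A'\rangle$ on a pair returns a point of $A$ exactly when $\#A\ge\#A'$, so one pick per pair suffices.

Suppose now that $k>N^{0.9}$. Take $g=\lceil N^{1/4}\rceil$ and a multiple $K$ of $g$ in $[c_2\kappa/2,c_2\kappa]$, where $c_2\le1/8$ is a small constant. With $Y=N/((k+1)\ln N)\ge1$ we have $\kappa=N/(Y\ln(2+Y))$. It follows that
$$b\ge1,\qquad\ln(2b)\le3\ln(1/c_2)\ln(2+Y),\qquad J=O(N^{0.35}).$$
By (9), measuring all $2K$ cells costs at most
$$24\,C_3\,c_2\ln(1/c_2)\,(k+1)+O(N^{0.35})$$
picks, which is at most $k$ for small $c_2$ and large $N$. No group is discarded with probability at least $1-Ne^{-g/3}$, and then the learner knows every count. This completes the proof. ∎
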